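\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\siw}{\mathcal{SIW}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\sc A short proof of the first-order formula for Shrinkage Inverse-Wishart correlations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent{\bf Abstract.}
Eliciting a prior on covariance matrices from beliefs about correlations requires a formula for the mean of the induced correlations. For the Shrinkage Inverse-Wishart prior in dimension $K$, with $\nu$ degrees of freedom and a weakly correlated scale matrix $\P$, Jiang et al.\ (2026) found that this mean is linear in $\P_{kk'}$ at first order, with slope $2/(K+2)+O(1/(K^2\nu))$. Their proof relies on sixth-order integrals over the orthogonal group, obtained by Weingarten calculus. This paper gives an elementary proof. Once the eigenvalues are centered, all the terms that mix distinct eigenvectors vanish, and only the moments of one uniform unit vector are needed. The proof yields a non-asymptotic inequality, valid for every $\P$. As complements, we give a range of hyperparameters on which the original error term holds with an absolute constant, and we show that it cannot do so on the whole range.

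\section{Introduction}

The Shrinkage Inverse-Wishart ($\siw$) family of \citet{berger} is conjugate to the Gaussian likelihood and, unlike the Inverse-Wishart family, need not push the eigenvalues of a covariance matrix apart. For its member $\siw_1$, \citet{jiang25} develops sampling algorithms, and \citet{kim} study the posterior eigenstructure under a generalized version. Both works use the spectral form of the density, as we do.

The induced correlation matrix $\bR$ is studied by \citet{jiang26}, with a view to prior elicitation for brain connectivity networks. Let the scale be a correlation matrix $\P$, and let $\varepsilon=\max_{l\ne l'}|\P_{ll'}|$. Their main theorem\footnote{Their other theorem, Theorem 4, concerns the Inverse-Wishart posterior and reduces to the moments of a Gaussian sample correlation. We do not consider it here.} (Theorem 5) states that for $K>3$ and $\nu>5$, as $\varepsilon\to0$, $K\to\infty$ and $\nu\to\infty$,
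\begin{equation}\label{eq:source}
\E(\bR_{kk'})=\frac{2}{K+2}\,\P_{kk'}+O\Big(\varepsilon^2+\frac1{K^2\nu}\Big),\qquad k\neq k'.
\end{equation}
The only proof we know of is in their Appendix A.2. It differentiates the mean at $\varepsilon=0$ for fixed $K$ and $\nu$, and uses sign changes to reduce the slope to one expectation at $\P=I_K$. The denominator of the correlation is then expanded. The leading term uses fourth-order integrals over the orthogonal group. The next term requires a separate lemma, in which four sixth-order integrals, involving up to three eigenvectors, are taken from Weingarten calculus and summed over the coincidence patterns of three indices. Finally, a random remainder with six terms is discarded because its contribution is finite, without an estimate in terms of $K$ and $\nu$.

In this work, we keep from that proof the base point $\P=I_K$ and the sign changes, and we replace the rest. The main observation is that the eigenvalues and their inverses can be centered for free, since a multiple of the identity has no off-diagonal entries. The slope then becomes a moment of sums of independent centered variables, in which the cross terms vanish before any integration over the eigenvectors. No joint integral of two or more eigenvectors has to be evaluated. Next, a correlation is bounded, so its Taylor expansion has a global deterministic error bound, and H\"older's inequality supplies the missing estimate of the remainder. This use of boundedness is classical for functions of sample moments \citep[Section 27.7]{cramer}. Lastly, the inequality $e^t\ge 1+t$ replaces differentiation under the integral sign and makes the term in $\varepsilon^2$ explicit.

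\paragraph{Organization.} Section \ref{sec:main} states the theorem, followed by two complements on the order of the limits in \eqref{eq:source}. Section \ref{sec:concl} concludes. The whole proof of the theorem is in Appendix \ref{app:main}, and it does not use the complements.

\paragraph{Notations.} Random quantities are set in bold. The correlation matrix of a covariance matrix $\Sigma$ is $R(\Sigma)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. From now on, $C$ and the constants implied by $O(\cdot)$ are absolute.

\section{Mean of $\siw_1$-induced correlations}\label{sec:main}

\subsection{Shrinkage Inverse-Wishart prior}

\paragraph{The distribution.} Let $\P$ be a positive definite correlation matrix of size $K$, and let $\nu>1$. We write $\bSigma\sim\siw_1(\P,\bm 1,\nu)$ when the density of $\bSigma$ on positive definite matrices is proportional to
\[
\frac{\exp\big(-\frac12\tr(\P\Sigma^{-1})\big)}{(\det\Sigma)^{\nu}\prod_{i<j}|\lambda_i-\lambda_j|},
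\]
where $\lambda_1,\dots,\lambda_K$ are the eigenvalues of $\Sigma$. The argument $\bm 1$ records that the scale matrix has unit diagonal.

\paragraph{Spectral form.} Write $\Sigma=\sum_i\lambda_iu_iu_i^\top$, with unordered eigenvalues and an orthogonal matrix $U=(u_1,\dots,u_K)$. In these variables, Lebesgue measure is a constant multiple of $\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda\,dU$, where $dU$ is Haar measure \citep{muirhead,berger}. This Jacobian cancels the product in the density. Substituting $g_i=1/(2\lambda_i)$, we obtain
\begin{equation}\label{eq:rep}
\bSigma=\sum_{i=1}^K\frac{\bm u_i\bm u_i^\top}{2\bm g_i},\qquad
\pi(U,g)\propto\prod_{i=1}^K g_i^{\nu-2}e^{-(1+h_i)g_i},\qquad
h_i=u_i^\top(\P-I_K)u_i,
\end{equation}
where $\pi$ is the density of $(\bm U,\bm g)$ with respect to $dU\,dg$. The $h_i$ are the diagonal entries of $U^\top(\P-I_K)U$, hence
\begin{equation}\label{eq:h}
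\sum_ih_i=0,\qquad \sum_ih_i^2\le\|\P-I_K\|^2\le K^2\varepsilon^2 .
\end{equation}

\subsection{First-order approximation of $\E(\bR_{kk'})$}

\begin{theorem}\label{thm:main}
Suppose that $K>3$, $\nu>5$, $\bSigma\sim\siw_1(\P,\bm 1,\nu)$ and $\bR=R(\bSigma)$. Then, for all $k\ne k'$,
\[
\Big|\E(\bR_{kk'})-\frac{2}{K+2}\,\P_{kk'}\Big|\;\le\;4\nu\|\P-I_K\|^2+\frac{C\,|\P_{kk'}|}{K^2(\nu-5)} .
\]
\end{theorem}

We prove this in Appendix \ref{app:main}. Theorem \ref{thm:main} gives \eqref{eq:source} in the sense in which \citet{jiang26} derive it, namely with $\varepsilon\to0$ first. Indeed, the first term is at most $4\nu K^2\varepsilon^2$, so it is of order $\varepsilon^2$ for each $K$ and $\nu$. The second term shows that the slope at $\P=I_K$ is $2/(K+2)+O(1/(K^2\nu))$, uniformly in $K>3$ and $\nu\ge6$. Note also that both terms are $O(1/(K^2\nu))$ as soon as $\nu\ge 6$ and $\varepsilon\le1/(K^2\nu)$.

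\subsection{Joint limits in $\varepsilon$, $K$ and $\nu$}

The original proof does not track how the coefficient of $\varepsilon^2$ depends on $K$ and $\nu$. The following two results, which go beyond it, describe what happens when the three parameters move together. First, this coefficient can be made absolute at the price of a cubic term.

\begin{prop}\label{prop:joint}
In the setting of Theorem \ref{thm:main}, assume that $\nu\ge6$ and $\varepsilon\le1/(2K\sqrt\nu)$. Then
\[
\E(\bR_{kk'})=\frac{2}{K+2}\,\P_{kk'}+O\Big(\varepsilon^2+\frac{\varepsilon}{K^2\nu}+K\nu\varepsilon^3\Big).
\]
In particular, \eqref{eq:source} holds with an absolute constant for $\nu\ge6$ and $\varepsilon\le1/(2K\nu^{2/3})$.
\end{prop}

Second, some restriction of this kind is necessary.

\begin{prop}\label{prop:limit}
For fixed $K$ and $\P$, we have $\E(\bR)\to\P$ as $\nu\to\infty$. Consequently, there is a sequence with $\varepsilon\to0$, $K\to\infty$ and $\nu\to\infty$ along which \eqref{eq:source} holds with no absolute constant.
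\end{prop}

These results are proved in Appendices \ref{app:joint} and \ref{app:limit}.

\section{Conclusion and perspectives}\label{sec:concl}

We have derived the first-order formula for $\siw_1$-induced correlations from the moments of one gamma variable and one uniform unit vector. For elicitation, Proposition \ref{prop:limit} shows that the shrinkage by $2/(K+2)$ is a local effect: for a given $\P$, it disappears when $\nu$ is large enough. We do not claim that the range in Proposition \ref{prop:joint} is optimal, and it would be useful to locate the transition between the two regimes.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Relabel the coordinates so that $(k,k')=(1,2)$, and put $m=\E(\bR_{12})$. We may assume that $\nu\|\P-I_K\|^2\le1$, because the left-hand side of the inequality is at most $2$. Let $\E_0$ denote expectation when $\bm U$ is Haar distributed and independent of $\bm g_1,\dots,\bm g_K$, which are iid $\mathrm{Gamma}(\nu-1,1)$. By \eqref{eq:rep}, the law of interest has density proportional to $e^{\bm T}$ with respect to this one, where
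\[
\bm T=-\sum_i\bm h_i\bm g_i=-\sum_{l<l'}\P_{ll'}(\bSigma^{-1})_{ll'} .
\]

\medskip\noindent\textbf{Linearization in $\P$.}
By \eqref{eq:h} and the inequality $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we have $\E_0[\bm T\mid\bm U]=0$ and
\begin{equation}\label{eq:mgf}
\E_0[e^{t\bm T}\mid\bm U]=\prod_i(1+t\bm h_i)^{1-\nu}\le\exp\Big(\nu t^2\sum_i\bm h_i^2\Big)
\quad\text{if }\max_i|t\bm h_i|\le\tfrac12 .
\end{equation}
Let $\bm Q=e^{\bm T}-1-\bm T\ge0$. Taking $t=1$ and using $e^s-1\le 2s$ on $[0,1]$ gives $\E_0\bm Q\le2\nu\|\P-I_K\|^2$.

Under $\E_0$, changing the sign of a row of $\bm U$ preserves the law. If $\{l,l'\}\ne\{1,2\}$, do this for a row in $\{1,2\}\setminus\{l,l'\}$: then $\bR_{12}$ changes sign and $(\bSigma^{-1})_{ll'}$ does not. Hence $\E_0\bR_{12}=0$ and $\E_0[\bR_{12}\bm T]=c\,\P_{12}$, where $c=-\E_0[\bR_{12}(\bSigma^{-1})_{12}]$. The identity $\E_0[(\bR_{12}-m)e^{\bm T}]=0$ now reads
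\begin{equation}\label{eq:exact}
m-c\,\P_{12}=\E_0[(\bR_{12}-m)\bm Q].
\end{equation}
Since $|\bR_{12}-m|\le2$, we get $|m-c\,\P_{12}|\le4\nu\|\P-I_K\|^2$. It remains to estimate $c$.

\medskip\noindent\textbf{Centering.}
Let $\bm w_i\in\mathbb R^2$ consist of the first two coordinates of $\bm u_i$, and let $\bm a_i$ be their product. The rows of $\bm U$ are orthonormal, so $\sum_i\bm w_i\bm w_i^\top=I_2$ and $\sum_i\bm a_i=0$. Define
\[
\bm x_i=\frac{\nu-2}{\bm g_i}-1,\qquad \bm y_i=\nu-1-\bm g_i,\qquad
\bm D=\sum_i\bm x_i\bm w_i\bm w_i^\top,\qquad \bm Y=\sum_i\bm y_i\bm a_i .
\]
Then $I_2+\bm D$ is the upper left block of $2(\nu-2)\bSigma$, and $(\bSigma^{-1})_{12}=-2\bm Y$. Thus $c=2\E_0[\bm Y\bR_{12}]$, where
\begin{equation}\label{eq:taylor}
\bR_{12}=\frac{\bm D_{12}}{\sqrt{(1+\bm D_{11})(1+\bm D_{22})}}
=\bm D_{12}-\tfrac12\bm D_{12}\tr\bm D+O(\|\bm D\|^3).
\end{equation}
This holds for every value of $\bm D$. For $\|\bm D\|\le\frac12$ it is Taylor's formula. For $\|\bm D\|>\frac12$ each term is itself $O(\|\bm D\|^3)$, because $|\bR_{12}|\le1$.

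The pairs $(\bm x_i,\bm y_i)$ are iid and independent of $\bm U$. The formula $\E_0\bm g_1^j=\Gamma(\nu-1+j)/\Gamma(\nu-1)$, for $j\ge-4$, shows that they are centered and that
\begin{gather*}
\E_0[\bm y_1\bm x_1]=1,\qquad \E_0[\bm y_1\bm x_1^2]=\frac2{\nu-3},\\
\E_0\bm y_1^4=3(\nu^2-1),\qquad \E_0\bm x_1^4=\frac{3(\nu+4)}{(\nu-3)(\nu-4)(\nu-5)} .
\end{gather*}
Each $\bm u_i$ is distributed as the direction of a standard Gaussian vector $\bm G\in\mathbb R^K$, which is independent of $\|\bm G\|$. So, for a homogeneous polynomial $f$ of degree $2j$,
\begin{equation}\label{eq:sphere}
\E_0f(\bm u_i)=\frac{\E f(\bm G)}{K(K+2)\cdots(K+2j-2)} .
\end{equation}

\medskip\noindent\textbf{Evaluation of the slope.}
Multiply \eqref{eq:taylor} by $\bm Y$ and expand the sums in the first two terms. A product in which some index appears exactly once has mean zero, so all the indices must coincide. By \eqref{eq:sphere},
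\[
\E_0[\bm Y\bm D_{12}]=K\,\E_0\bm a_1^2=\frac1{K+2},\qquad
\E_0[\bm Y\bm D_{12}\tr\bm D]=\frac{2K}{\nu-3}\,\E_0\big[\bm a_1^2\|\bm w_1\|^2\big]=O\Big(\frac1{K^2\nu}\Big).
\]
For the same reason, if the $\bm z_i$ are iid, centered and independent of $(\bm b_1,\dots,\bm b_K)$, then
\begin{equation}\label{eq:four}
\E\Big(\sum_i\bm z_i\bm b_i\Big)^4\le3\,\E\bm z_1^4\;\E\Big(\sum_i\bm b_i^2\Big)^2\le3K\,\E\bm z_1^4\sum_i\E\bm b_i^4 .
\end{equation}
This applies to $\bm Y$ and to the entries of $\bm D$, with $\E_0\bm b_i^4\le\E_0\|\bm w_i\|^8=O(K^{-4})$, and gives
\begin{equation}\label{eq:YD}
\E_0\bm Y^4=O\Big(\frac{\nu^2}{K^2}\Big),\qquad \E_0\|\bm D\|^4=O\Big(\frac1{K^2\nu(\nu-5)}\Big).
\end{equation}
By H\"older's inequality,
\[
\E_0\big[|\bm Y|\,\|\bm D\|^3\big]\le(\E_0\bm Y^4)^{1/4}(\E_0\|\bm D\|^4)^{3/4}=O\Big(\frac1{K^2(\nu-5)}\Big).
\]
Adding the three contributions, we conclude that
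\begin{equation}\label{eq:slope}
c=\frac2{K+2}+O\Big(\frac1{K^2(\nu-5)}\Big),
\end{equation}
and the theorem follows.
\end{proof}

\subsection{Proposition \ref{prop:joint}}\label{app:joint}

\begin{proof}
We keep the notation of Appendix \ref{app:main} and estimate the right-hand side of \eqref{eq:exact} more closely.

\medskip\noindent\textbf{Size of $\bm Q$.}
The eigenvalues $\mu_j$ of $\P-I_K$ sum to zero, so $\bm G^\top(\P-I_K)\bm G$ is distributed as $\sum_j\mu_j(\bm G_j^2-1)$. By \eqref{eq:sphere} and the first inequality in \eqref{eq:four},
\[
\E_0\bm h_i^4=O(K^{-4}\|\P-I_K\|^4)=O(\varepsilon^4).
\]
Let $\bm\tau=(\nu\sum_i\bm h_i^2)^{1/2}$, which is at most $\frac12$ by \eqref{eq:h}. If $\bm\tau=0$, then $\bm Q=0$. Otherwise,
\[
\bm Q\le\sum_{j\ge2}\frac{|\bm T|^j}{j!}\le4\bm\tau^2e^{|\bm T|/(2\bm\tau)} .
\]
Since $|\bm h_i|/\bm\tau\le\nu^{-1/2}<\frac12$, we can apply \eqref{eq:mgf} with $t=\pm1/\bm\tau$, which gives $\E_0[\bm Q^2\mid\bm U]\le32e\,\bm\tau^4$. As $\E_0\bm\tau^4\le\nu^2K^2\E_0\bm h_1^4$, we obtain
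\[
(\E_0\bm Q^2)^{1/2}=O(K\nu\varepsilon^2).
\]

\medskip\noindent\textbf{Correlation of $\bm Q$ with $\bR_{12}$.}
Given $\bm U$, the weight $e^{\bm T}$ changes the rate of $\bm g_i$ to $1+\bm h_i$, and hence the mean of $\bm x_i$ to $\bm h_i$. That is, $\E_0[\bm x_ie^{\bm T}\mid\bm U]=\bm h_i\E_0[e^{\bm T}\mid\bm U]$. Also $\bm T=\sum_j\bm h_j\bm y_j$, so $\E_0[\bm x_i\bm T\mid\bm U]=\bm h_i$. Subtracting gives $\E_0[\bm x_i\bm Q\mid\bm U]=\bm h_i\E_0[\bm Q\mid\bm U]$. Therefore
\[
\E_0[\bm D_{12}\bm Q]=\E_0[\bm N\bm Q],\qquad\text{where }\bm N=\sum_i\bm h_i\bm a_i ,
\]
and $\E_0\bm N^2\le K^2(\E_0\bm h_1^4\,\E_0\bm a_1^4)^{1/2}=O(\varepsilon^2)$. The argument for \eqref{eq:taylor} also shows that $\bR_{12}=\bm D_{12}+O(\|\bm D\|^2)$ for every value of $\bm D$. By the Cauchy--Schwarz inequality and \eqref{eq:YD},
\[
\E_0[\bR_{12}\bm Q]=O\Big(\varepsilon+\frac1{K\nu}\Big)(\E_0\bm Q^2)^{1/2}=O(K\nu\varepsilon^3+\varepsilon^2).
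\]
Solving \eqref{eq:exact} for $m$ and using $c=O(1)$, we find
\[
m-c\,\P_{12}=\frac{\E_0[\bR_{12}\bm Q]-c\,\P_{12}\,\E_0\bm Q}{1+\E_0\bm Q}=O(\varepsilon^2+K\nu\varepsilon^3).
\]
Together with \eqref{eq:slope}, this is the first claim. The second follows because $K\nu\varepsilon^3\le1/(K^2\nu)$ on the stated range.
\end{proof}

\subsection{Proposition \ref{prop:limit}}\label{app:limit}

\begin{proof}
By \eqref{eq:rep}, the density of $\bm U$ is proportional to $F^{1-\nu}$, where $F(U)=\prod_i(1+h_i)$. This is the importance weight of \citet{jiang25}, and \citet{kim} use the concentration of densities of this form in their posterior analysis. By Hadamard's inequality, $F(U)\ge\det\P$, with equality exactly on the set $\mathcal M$ where $U^\top\P U$ is diagonal.

Let $V$ be an open neighborhood of $\mathcal M$. By compactness, there is $\delta>0$ such that $F\ge\det\P+2\delta$ outside $V$, whereas $\{F<\det\P+\delta\}$ has positive Haar measure. Hence $\mathbb P(\bm U\notin V)\to0$ as $\nu\to\infty$. The continuous map $U\mapsto\sum_i(1+h_i)u_iu_i^\top$ equals $\P$ on $\mathcal M$. Moreover, each $\bm\gamma_i=(1+\bm h_i)\bm g_i$ is $\mathrm{Gamma}(\nu-1,1)$, so $\nu/\bm\gamma_i\to1$ in probability. It follows that
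\[
2\nu\bSigma=\sum_i\frac{\nu}{\bm\gamma_i}(1+\bm h_i)\bm u_i\bm u_i^\top\longrightarrow\P\quad\text{in probability}.
\]
Thus $\bR\to\P$ in probability, and $\E(\bR)\to\P$ because correlations are bounded.

For the last claim, set all the off-diagonal entries of $\P$ equal to $\varepsilon=1/K$, and choose $\nu=\nu_K\ge K+2$ so large that $\E(\bR_{12})\ge1/(2K)$. Then
\[
\E(\bR_{12})-\frac2{K+2}\,\P_{12}\ge\frac1{2K}-\frac2{K^2},
\qquad\text{whereas}\qquad
\varepsilon^2+\frac1{K^2\nu}\le\frac2{K^2}.
\]
The ratio of these two quantities tends to infinity with $K$.
\end{proof}

\end{document}
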